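# The Exact Cost of Sketching for Variance Components in High-Dimensional Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear mixed model (LMM) with many covariates can be fitted quickly by compressing the $n\times p$ covariate matrix to $s$ columns and discarding the original. Existing guarantees bound the resulting change in particular estimators, but do not say how much information about the variance components survives. We determine this amount exactly. Suppose that $n/s\to c<1$ and $p/n\to\infty$. Relative to the full-data Cramér–Rao bound, the best efficiency that can be guaranteed uniformly over covariate matrices is

$$\mathcal E(c)=(1-c)^2\,\frac{1+2\sqrt{2c}}{(1+\sqrt{2c})^2}.$$

For $c\ge1$ it is zero. A non-iterative estimator attains this value for all variance components simultaneously. No estimator does better, even if the sketch is chosen adaptively after seeing the response. The proof constructs a least favorable design from a product of two Wishart matrices.

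## 1 Introduction

Linear mixed models [LW82] describe a response through fixed effects, random effects, and noise. With a Gaussian prior on the fixed effects, the covariates $X$ enter the restricted likelihood (REML) only through an $n\times n$ kernel matrix. Forming this kernel is the main expense when $p\gg n$. Tan, Roche, Zhou, and Mukherjee [TRZM18] therefore replace $X$ by a sketch $X\Pi^\top$, where $\Pi$ is a subsampled randomized Hadamard transform (SRHT). They estimate the variances from the sketch alone, using either expectation maximization (EM) or closed-form *approximate variance components* (AVCs), and point out that $X$ can then be discarded. Their analysis compares sketched AVCs with unsketched AVCs. We ask what discarding $X$ costs statistically, when both the sketch and the estimator are chosen as well as possible.

Earlier work on sketching gives exact efficiencies for least squares coefficients [DL19] and sketch-size lower bounds for ridge regression [KW22]. For Gaussian likelihoods, there are divergence bounds for approximate kernels [DDP20], and a formula for the information lost by projecting the response [CT26]. Inverting a sketched matrix introduces bias [DLDM21], which distorts fitted covariance parameters [PWB+21]. The latter paper removes the bias of the likelihood by randomized truncation, at a price in variance. These results do not determine the best attainable accuracy for variance components.

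The closest exact result is the Reed–Mallett–Brennan rule [RMB74]. It says that estimating a *mean* parameter with weights learned from $s$ Gaussian vectors retains a fraction of about $1-n/s$ of the information. The same effect is studied in cosmology [DS13, SH17], where the covariance is assumed not to depend on the parameters. Our result is a minimax counterpart for parameters of the covariance. To our knowledge, neither the value $\mathcal E(c)$ nor an estimator attaining it was previously known.

Our approach rests on two ideas. The first is to add a squared trace to a weighted AVC objective. For one particular coefficient, this gives the same efficiency guarantee in every direction in the space of covariance matrices. The second is a distribution on $X$ under which the posterior mean of the score has exactly the form of our estimating equation. This rules out any improvement by other estimators.

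**Contribution.** We identify the minimax efficiency of sketched variance estimation (Theorem 1) and give an algorithm that attains it. Table 1 compares the methods. We also show that the plug-in likelihood needs at least order $n^{3/2}$ columns to reach the full-data error rate, whereas $2n$ columns suffice for our estimator. Finally, we show that it is essential that the prior covariance of the fixed effects be given.

*Table 1: Limiting worst-case efficiency when $n/s\to c\in(0,1)$.*

| Method | Efficiency |
|---|---|
| AVC [TRZM18] | $0$ (§2) |
| EM or REML with the sketched kernel [TRZM18] | $0$ (Proposition 1) |
| This work | $\mathcal E(c)$ |
| Any sketch and any estimator | at most $\mathcal E(c)$ |

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\kappa(\cdot)$ for the condition number. For an $n\times n$ matrix, $\tau(A)=\operatorname{tr}(A)/n$ and $A^\circ=A-\tau(A)I$. The $n$-dimensional Wishart law with $d$ degrees of freedom and scale $\Sigma$ is $\mathcal W(d,\Sigma)$. A random symmetric matrix is *invariant* if orthogonal conjugation preserves its law. Constants $C$ do not depend on $n$ and may change between occurrences. For $0<c<1$, set

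$$\gamma=1-c,\quad \rho=\frac1{1+\sqrt{2c}},\qquad\text{so that}\qquad (1-\rho)^2=2c\rho^2,\quad \mathcal E(c)=\gamma^2\rho(2-\rho).\tag{1}$$

For $c\ge1$, set $\mathcal E(c)=0$.

**Organization.** Section 2 describes the model and defines efficiency. Section 3 introduces the estimator, and Section 4 gives the algorithm. Section 5 proves optimality. Section 6 makes comparisons, and Section 7 concludes.

## 2 Linear Mixed Models

Consider the $\ell_2$-regularized LMM

$$y=X\beta+Zb+e,\qquad \beta\sim\mathcal N(0,\Phi),\quad b\sim\mathcal N(0,\Lambda),\quad e\sim\mathcal N(0,\sigma^2I),$$

where $\beta,b,e$ are independent. As in [TRZM18], $\Phi$ is given. We absorb $\Phi^{1/2}$ into $X$ and take $\Phi=I$. An intercept can be projected out, which lowers $n$ by one. For a linear parameterization of $\Lambda$, we have

$$y\sim\mathcal N(0,M),\qquad M=K+V(\theta),\qquad K=XX^\top,\qquad V(\theta)=\sum_{j=1}^r\theta_jG_j .$$

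Here $r$ is fixed, $\theta_1=\sigma^2$, $G_1=I$, and the $G_j$ are known, symmetric, and linearly independent. The Fisher information when $X$ is known is

$$\mathcal I_X(\theta)_{jk}=\tfrac12\operatorname{tr}(M^{-1}G_jM^{-1}G_k).$$

The parameter lies in a fixed compact box $\Theta\subset\mathbb R^r$ with nonempty interior. We use two conditions, with a fixed constant $C_0$.

- **(A)** $-C_0V(\theta)\preceq G_j\preceq C_0V(\theta)$ for all $j$ and all $\theta\in\Theta$.
- **(B)** $\|G_j\|_2\le C_0$ for all $j$, and $\tau\big((\sum_ju_jG_j)^2\big)\ge\|u\|^2/C_0$ for all $u\in\mathbb R^r$.

In the grouped model $\Lambda=\operatorname{diag}(H,\dots,H)$, condition (A) holds for every $Z$, provided that $\sigma^2>0$ and $H\succ0$ on $\Theta$. Condition (B) is needed only for the impossibility result. It holds, for example, when $r=1$, and for random intercepts with group sizes between two and a constant.

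**Sketching procedures.** An *$s$-column procedure* observes $y$ and products $Xv_1,\dots,Xv_s$, and returns an estimate $\widehat\theta$. Each $v_i\in\mathbb R^p$ may depend on $y$, on the earlier products, and on independent randomness. Computation is unrestricted, but there is no other access to $X$. This covers Gaussian sketches, sparse sketches, the SRHT, and covariate subsampling.

Fix a sequence $\iota_n\to\infty$ with $\iota_n=o(n)$. Let $\mathcal X_n$ be the set of all $X\in\mathbb R^{n\times p}$ with $\mathcal I_X(\theta)\succeq\iota_nI$ on $\Theta$. This requires only that the full data be informative. The *efficiency* $\operatorname{eff}(\widehat\theta)$ is the largest number such that

$$\operatorname{eff}(\widehat\theta)\cdot\mathbb E\big[(\widehat\theta-\theta)(\widehat\theta-\theta)^\top\big]\preceq\mathcal I_X(\theta)^{-1}\qquad\text{for all }X\in\mathcal X_n,\ \theta\in\Theta.\tag{2}$$

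**Statistical challenges.** The AVCs minimize $\|yy^\top-K-V(\theta)\|_F^2$. This objective ignores the unequal variability of different directions. For example, take $r=1$ and $K=\operatorname{diag}(t,0,\dots,0)$. The AVC has variance at least $2t^2/n^2$, while the Cramér–Rao bound is at most $2\sigma^4/(n-1)$. Letting $t\to\infty$ gives efficiency zero, and an unbiased sketch of $K$ only adds variance. Efficient weights involve $M^{-1}$, which must itself be learned from the sketch.

## 3 Weighted Approximate Variance Components

Suppose that $n/s\to c\in(0,1)$. Write $s=m+\ell$, where $\ell\to\infty$ and $\ell=o(n)$. The sketch consists of $a_i=Xv_i$ for independent $v_i\sim\mathcal N(0,I_p)$, so that $a_i\sim\mathcal N(0,K)$. Draw independent $\xi_1,\dots,\xi_m\sim\mathcal N(0,I_n)$. For a working value $\theta_0$ with $V(\theta_0)\succ0$, define

$$W=\frac1m\sum_{i\le m}\big(a_i+V(\theta_0)^{1/2}\xi_i\big)\big(a_i+V(\theta_0)^{1/2}\xi_i\big)^\top,\qquad S=yy^\top-\frac1\ell\sum_{i>m}a_ia_i^\top .$$

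The matrix $S$ is independent of $W$ and has mean $V(\theta)$. The *weighted AVC* $\widehat\theta(\theta_0)$ is the minimizer over $u\in\mathbb R^r$ of

$$\big\|W^{-1/2}(S-V(u))W^{-1/2}\big\|_F^2+\frac\lambda n\Big(\operatorname{tr}\big[W^{-1}(S-V(u))\big]\Big)^2,\qquad \lambda=\frac{\sqrt{2c}-c}{1-c}.\tag{3}$$

One may use $n/m$ in place of $c$ without changing any limit below. Since $\lambda>0$, the minimizer is unique. It solves the $r\times r$ linear system

$$\operatorname{tr}\big[B_j(S-V(u))\big]=0,\qquad B_j=W^{-1}G_jW^{-1}+\lambda\,\tau(W^{-1}G_j)\,W^{-1}.\tag{4}$$

With exact weights, the exact kernel, and $\lambda=0$, this is Rao's minimum norm quadratic unbiased estimator [Rao71]. Centering with independent simulated vectors comes from the method of simulated moments [McF89], and related trace estimates are used for LMMs in [WS18]. The new ingredient is the second term of (3), together with its coefficient.

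## 4 Fast Computational Algorithms

Two applications of (4) remove the need for a good working value. The rounding between them is a randomized version of Le Cam's discretization [vdV98, §5.7]. It allows both applications to use the same data.

> **Algorithm 1: Variance components from an $s$-column sketch.**
>
> 1. Compute $a_1,\dots,a_s$ and discard $X$. Draw $\xi_1,\dots,\xi_m$.
> 2. Compute the pilot $\widetilde\theta=\widehat\theta(\theta_0)$, where $\theta_0$ is the center of $\Theta$.
> 3. Set $\delta=\iota_n^{-1/(4r+4)}$. Shift the grid $\delta\mathbb Z^r$ by an independent uniform vector in $[0,\delta]^r$. Let $\pi$ round to this grid and then clip to $\Theta$.
> 4. **Return** $\widehat\theta(\pi(\widetilde\theta))$.

Steps 2–4 take $O(n^3)$ time. Step 1 can be accelerated with the SRHT. An SRHT $\Pi$ with $s_\epsilon=O(\epsilon^{-2}(n+\log p)\log n)$ rows satisfies

$$(1-\epsilon)K\preceq K'\preceq(1+\epsilon)K,\qquad K'=X\Pi^\top\Pi X^\top,$$

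with probability $1-O(1/n)$ [Tro11]. We can then form the first $m$ columns as Gaussian combinations of the columns of $X\Pi^\top$, and form only the last $\ell=\lceil\log n\rceil$ directly from $X$. For $p\ge n$, the total time is $O(np\log p+n^2s_\epsilon)$, the same order as the kernel computation in [TRZM18]. Conditionally on a successful $\Pi$, Theorem 2 below shows that the variance bounds grow by a factor of at most $(1+\epsilon)^2/(1-\epsilon)^2$.

## 5 Theoretical Guarantees

In this section, we show that Algorithm 1 is asymptotically optimal among all $s$-column procedures.

**Theorem 1 (Minimax efficiency).** *Assume (A) and (B). If $n/s\to c\in(0,\infty)$ and $p/n\to\infty$, then*

$$\sup_{\widehat\theta}\operatorname{eff}(\widehat\theta)\longrightarrow\mathcal E(c),$$

*where the supremum is over all $s$-column procedures. For $c<1$, Algorithm 1 has efficiency at least $\mathcal E(c)-o(1)$. This last statement needs only (A), and places no restriction on $p$.*

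The proof uses two standard facts about random matrices. Call a sequence of nonnegative random variables *tame* if each fixed moment is $O(1)$ and, for some $C$, the probability of exceeding $C$ is eventually at most $e^{-n/C}$. Sums and products of tame sequences are tame.

**Lemma 1 ([MP67], [DS01], [HMT11, Proposition 10.4]).** *Let $\Gamma$ be an $n\times d$ standard Gaussian matrix. Then $\Pr(\|\Gamma\|_2>\sqrt d+\sqrt n+z)\le e^{-z^2/2}$ for $z>0$. Suppose that $n/d\to x\in(0,\infty)$, and put $A=\Gamma\Gamma^\top/d$. Then $\|A\|_2$ is tame, and $\tau(A)\to1$ and $\tau(A^2)\to1+x$ in probability. If $x<1$, then $\|A^{-1}\|_2$ is tame, and $T=(1-x)A^{-1}$ satisfies, in probability,*

$$\tau(T)\to1,\quad\tau(T^2)\to\frac1{1-x},\quad\tau(T^3)\to\frac{1+x}{(1-x)^2},\quad\tau(T^4)\to\frac{1+3x+x^2}{(1-x)^3}.$$

**Lemma 2.** *Let $A$ be invariant with $\|A\|_2=O_P(1)$. Let $G$ be deterministic and symmetric with $\|G\|_F=1$, and put $g=\operatorname{tr}(G)/\sqrt n$. Then*

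$$\frac{\operatorname{tr}(AG)}{\sqrt n}=\tau(A)g+o_P(1),\qquad\operatorname{tr}(AGAG)=\tau(A)^2(1-g^2)+\tau(A^2)g^2+o_P(1),$$

*with probability bounds that do not depend on $G$.*

*Proof.* Condition on the eigenvalues and rescale so that $\|A\|_2\le1$. Then $A=ODO^\top$, with $D$ fixed and $O$ uniform on $SO(n)$. The functions $\operatorname{tr}(AG^\circ)$, $\operatorname{tr}(A^2G^\circ)$, and $\operatorname{tr}(AG^\circ AG^\circ)$ are $4$-Lipschitz in $O$ for the Frobenius norm. An $L$-Lipschitz function on $SO(n)$ has variance at most $CL^2/n$ [Mec19, Chapter 5], so all three have variance $O(1/n)$.

The first two have mean zero. For the third, conjugation acts irreducibly on the traceless symmetric matrices, a space of dimension $d_n=n(n+1)/2-1$. Hence $A^\circ$ has mean zero and covariance $\|A^\circ\|_F^2/d_n=O(1/n)$ times the identity on this space. An orthonormal basis $\{E_i\}$ of the space satisfies

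$$\sum_i\operatorname{tr}(E_iG^\circ E_iG^\circ)=\Big(\frac12-\frac1n\Big)\|G^\circ\|_F^2 .$$

The third mean is therefore $\tau(A)^2\|G^\circ\|_F^2+O(1/n)$. To finish, expand $G=G^\circ+gI/\sqrt n$ and use $\|G^\circ\|_F^2=1-g^2$. ∎

These lemmas give the guarantee for a fixed working value.

**Theorem 2 (Weighted AVC error).** *In the construction of Section 3, let the first $m$ columns have law $\mathcal N(0,K')$ for any $K'\succeq0$. Suppose that $V(\theta),V(\theta_0)\succ0$. Put $M_0=K'+V(\theta_0)$ and $\kappa_0=\kappa(M_0^{-1/2}MM_0^{-1/2})$. Then*

$$\mathbb E[\widehat\theta(\theta_0)\mid W]=\theta,\qquad\operatorname{Cov}(\widehat\theta(\theta_0)\mid W)\preceq\kappa_0^2\,\Xi\;\mathcal I_X(\theta)^{-1},$$

*where the random scalar $\Xi$ satisfies $\mathbb E\,\Xi\le1/\mathcal E(c)+o(1)$ and $\mathbb E\,\Xi^2=O(1)$. These bounds are uniform in $p,X,K',\theta,\theta_0$, and the $G_j$.*

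*Proof.* The estimator and the information are unchanged by a common invertible linear transformation of the observations. They also transform consistently under linear changes of parameter. We may therefore assume that $M_0=I$ and that the $G_j$ are orthonormal for the trace inner product. Then $mW\sim\mathcal W(m,I)$. Put $T=\gamma W^{-1}$ and

$$\mathcal B(G)=\gamma^2\rho\,\big[TGT+\lambda\,\tau(TG)\,T\big].$$

The matrices $\mathcal B(G_j)$ are a common multiple of the $B_j$ in (4). Define the symmetric $r\times r$ matrices

$$J_{jk}=\operatorname{tr}[\mathcal B(G_j)G_k],\qquad N_{jk}=\operatorname{tr}[\mathcal B(G_j)\mathcal B(G_k)].$$

They satisfy

$$J\succeq\gamma^2\rho\,\lambda_{\min}(T)^2I,\qquad0\prec N\preceq\gamma^4\rho^2(1+\lambda)^2\|T\|_2^4\,I.\tag{5}$$

By (4), the vector $J(\widehat\theta-\theta)$ has entries $\operatorname{tr}[\mathcal B(G_j)(S-V(\theta))]$. This proves conditional unbiasedness. For any fixed symmetric $B$, the inequality $K\preceq M$ gives

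$$\operatorname{Var}\operatorname{tr}(BS)=2\operatorname{tr}(BMBM)+\tfrac2\ell\operatorname{tr}(BKBK)\le2(1+\tfrac1\ell)\|M\|_2^2\|B\|_F^2 .$$

Moreover, $\mathcal I_X(\theta)^{-1}\succeq2\lambda_{\min}(M)^2I$. The covariance bound thus holds with

$$\Xi=(1+1/\ell)\,\|J^{-1}NJ^{-1}\|_2 .$$

By (5), $\Xi\le2(1+\lambda)^2\kappa(T)^4$, which is tame.

It remains to find the constant. Take $\|G\|_F=1$ and $g=\operatorname{tr}(G)/\sqrt n$. Lemmas 1 and 2 give, up to $o_P(1)$ terms,

$$\operatorname{tr}[\mathcal B(G)G]=\gamma^2\rho\Big[1-g^2+\Big(\frac1\gamma+\lambda\Big)g^2\Big]=\gamma^2\rho(1-g^2)+\gamma(1-c\rho)g^2$$

and

$$\begin{aligned}\|\mathcal B(G)\|_F^2&=\gamma^4\rho^2\Big[\frac{1-g^2}{\gamma^2}+\Big(\frac{1+3c+c^2}{\gamma^3}+\frac{2\lambda(1+c)}{\gamma^2}+\frac{\lambda^2}\gamma\Big)g^2\Big]\\&=\gamma^2\rho^2(1-g^2)+\gamma(1+c\rho^2)g^2 .\end{aligned}$$

By (1), $1-2c\rho-c\rho^2=\gamma\rho(2-\rho)$. The dependence on $g$ therefore cancels in the combination

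$$2\operatorname{tr}[\mathcal B(G)G]-\|\mathcal B(G)\|_F^2=\mathcal E(c)+o_P(1).\tag{6}$$

Since $r$ is fixed, polarization yields $2J-N=\mathcal E(c)I+o_P(1)$. Finally,

$$JN^{-1}J-(2J-N)=(J-N)N^{-1}(J-N)\succeq0 .$$

Hence $\Xi\le1/\mathcal E(c)+o_P(1)$, and the tame bound on $\Xi$ gives both moment claims. ∎

**A least favorable design.** We now construct the distribution used for the converse. Let $c<1$, $\nu=s+1$, and $k=\lfloor\sqrt\rho\,(s-n)\rfloor$. Draw

$$Q^{-1}\sim\mathcal W(\nu+k+1,I),\qquad R\mid Q\sim\mathcal W(\nu-k,Q^{-1}).$$

Given $(Q,R)$, let $U$ have $k$ independent $\mathcal N(0,R^{-1})$ columns, and set

$$\Omega=Q+UU^\top.\tag{7}$$

Up to scale, $\Omega$ will be the precision matrix of the columns of $X$. The two Wishart degrees of freedom are chosen to make the following identity exact.

**Lemma 3.** *Conditionally on $\Omega$, we have $R\sim\mathcal W(\nu,\Omega^{-1})$. Furthermore,*

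$$\mathbb E[\Omega^2\mid R]=k(k+1)R^{-2}+\big(1+\mathbb E[\operatorname{tr}\Omega\mid R]\big)R^{-1}.\tag{8}$$

*Proof.* As a function of $R$, the joint density of $(Q,R,U)$ is proportional to

$$(\det R)^{(\nu-k-n-1)/2}e^{-\operatorname{tr}(QR)/2}\cdot(\det R)^{k/2}e^{-\operatorname{tr}(UU^\top R)/2}.$$

This is the $\mathcal W(\nu,\Omega^{-1})$ density up to normalization, which proves the first claim.

Now condition on $R$ throughout. The matrix $Q$ has a matrix generalized inverse Gaussian law [But98]. With respect to the measure $(\det Q)^{-(n+1)/2}dQ$, its density is proportional to

$$(\det Q)^{-(2k+1)/2}\exp\big(-\tfrac12\operatorname{tr}(QR+Q^{-1})\big).$$

We integrate by parts in the manner of the Stein–Haff identity [Haf79]. The reference measure is preserved by $Q\mapsto(I+zA)Q(I+zA)^\top$, for any matrix $A$ and small $z$. Differentiating at $z=0$ gives, for every linear function $f$,

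$$\mathbb E\Big[f(AQ+QA^\top)+f(Q)\big\{-(2k+1)\operatorname{tr}A-\operatorname{tr}(AQR)+\operatorname{tr}(Q^{-1}A)\big\}\Big]=0 .$$

Differentiation under the integral is valid because the density decays exponentially in both $\operatorname{tr}Q$ and $\operatorname{tr}Q^{-1}$. Take $A=e_ie_j^\top$ and $f(Q)=Q_{lj}$, and sum over $j$. The result is the $(l,i)$ entry of

$$\mathbb E\big[(\operatorname{tr}Q)I+Q-(2k+1)Q-Q^2R+I\big]=0 .$$

Write $\bar Q=\mathbb E\,Q$. Multiplying by $R^{-1}$ and symmetrizing gives

$$\mathbb E\,Q^2+k(\bar QR^{-1}+R^{-1}\bar Q)=(1+\operatorname{tr}\bar Q)R^{-1}.$$

Given $R$, the matrix $UU^\top$ is independent of $Q$. Its mean is $kR^{-1}$, and the mean of its square is $k(k+1)R^{-2}+k\operatorname{tr}(R^{-1})R^{-1}$. Expanding $(Q+UU^\top)^2$ proves (8). ∎

The next lemma computes how much of the score for the noise variance remains when $\Omega$ is hidden.

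**Lemma 4.** *Put $\omega=c/(\gamma(1-\rho))$ and $\mu=\omega^2/(\gamma\rho)$.*

*(i) The matrix $n\Omega$ is invariant, and both it and its inverse have tame spectral norm. In probability, $\tau(n\Omega)\to\omega$ and $\tau((n\Omega)^2)\to\mu$.*

*(ii) Given $\Omega$, let $Y$ have independent columns $z_1,\dots,z_\nu\sim\mathcal N(0,\Omega^{-1})$, and put $\Psi_i=z_i^\top\Omega^2z_i-\operatorname{tr}\Omega$. Then*

$$n\,\mathbb E\big[\mathbb E[\Psi_\nu\mid Y]^2\big]\longrightarrow2\mu\,\mathcal E(c).$$

*Proof.* (i) Let $P^{-1}\sim\mathcal W(\nu-k,I)$, and let $\Gamma$ be an $n\times k$ standard Gaussian matrix, with $P,Q,\Gamma$ independent. We can realize (7) as

$$R^{-1}=Q^{1/2}PQ^{1/2},\qquad\Omega=Q^{1/2}\big(I+P^{1/2}\Gamma\Gamma^\top P^{1/2}\big)Q^{1/2}.$$

This gives invariance. Tameness follows from Lemma 1 and $\Omega\succeq Q$.

Say that $A\succeq0$ has *profile* $(x,v)$ if $\|A\|_2$ is tame and, in probability, $\tau(A)\to x>0$ and $\tau(A^2)\to x^2(1+v)$. Suppose that independent invariant matrices $A,A'$ have profiles $(x,v)$ and $(x',v')$. Lemma 2, applied conditionally on $A$, shows that $A^{1/2}A'A^{1/2}$ has profile $(xx',v+v')$.

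Put $\alpha=c/\gamma$ and $\eta=\sqrt\rho$. By Lemma 1, the profiles of $nQ$, $nP$, and $\Gamma\Gamma^\top/n$ are respectively

$$\Big(\frac\alpha{1+\eta},\frac\alpha{1+\eta}\Big),\qquad\Big(\frac\alpha{1-\eta},\frac\alpha{1-\eta}\Big),\qquad\Big(\frac\eta\alpha,\frac\alpha\eta\Big).$$

It follows that $I+P^{1/2}\Gamma\Gamma^\top P^{1/2}$ has profile $\big(\frac1{1-\eta},\frac{\alpha\eta}{1-\eta}\big)$. Consequently,

$$n\Omega\ \text{ has profile }\big(\omega,\ \omega(1+\rho)\big),\qquad k(k+1)R^{-1}\ \text{ has profile }\Big(\frac\rho{1-\rho},\ 2\omega\Big).\tag{9}$$

Equation (1) gives

$$2\gamma\omega\rho^2=1-\rho,\qquad1+\omega(1+\rho)=\frac1{\gamma\rho},\tag{10}$$

which proves (i).

(ii) By Lemma 3, we may identify $R$ with $YY^\top$. This matrix is sufficient for $\Omega$. Given $R$, we have $z_\nu=R^{1/2}\zeta$, where $\zeta$ consists of the first $n$ coordinates of a uniform unit vector in $\mathbb R^\nu$. By (8),

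$$\mathbb E[\Psi_\nu\mid Y]=\zeta^\top F\zeta-\mathbb E[\operatorname{tr}\Omega\mid R],\qquad F=k(k+1)R^{-1}+\big(1+\mathbb E[\operatorname{tr}\Omega\mid R]\big)I.$$

We compute the mean and variance of this expression given $R$.

By exchangeability, the mean is $\mathbb E[\nu^{-1}\sum_i\Psi_i\mid R]$. Given $\Omega$, the $\Psi_i$ are independent and centered, with variance $2\operatorname{tr}\Omega^2$. The second moment of this mean is therefore at most $2\,\mathbb E\operatorname{tr}(\Omega^2)/\nu=O(n^{-2})$.

The fourth moments of the uniform distribution on a sphere give the variance

$$\operatorname{Var}(\zeta^\top F\zeta\mid R)=\frac{2n}{\nu(\nu+2)}\Big[\tau(F^2)-\frac n\nu\,\tau(F)^2\Big].$$

By (i), $\operatorname{tr}\Omega\to\omega$ in every $L^q$, and so does its conditional expectation. Together with (9), this gives the $L^2$ limits

$$\tau(F)\to\frac1{\gamma(1-\rho)},\qquad\tau(F^2)-\tau(F)^2\to\frac{2\omega\rho^2}{(1-\rho)^2}.$$

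Using (10), we obtain

$$n\,\mathbb E\operatorname{Var}(\zeta^\top F\zeta\mid R)\to\frac{2c^2}{(1-\rho)^2}\Big(2\omega\rho^2+\frac1\gamma\Big)=2\omega^2\gamma(2-\rho)=2\mu\,\mathcal E(c).\qquad∎$$

The last ingredient is a familiar reduction from matrix-vector query complexity; see, for example, [SWYZ19].

**Lemma 5.** *Let $s\le p$. For every $s$-column procedure, there is a procedure that uses only $y$ and the first $s$ columns of $X$, with the following property. The two outputs have the same law whenever $(y,XO)$ has the law of $(y,X)$ for all orthogonal $O$.*

*Proof.* Fix the internal randomness. By Gram–Schmidt, we may assume that the $v_i$ are orthonormal. We construct orthogonal matrices $O_i$ with first columns $v_1,\dots,v_i$, such that $(y,XO_i)$ has the law of $(y,X)$.

Start from $O_0=I$ and set $O_i=O_{i-1}O_i'$. Here $O_i'$ fixes $e_1,\dots,e_{i-1}$ and maps $e_i$ to $O_{i-1}^\top v_i$. It can be chosen as a function of $y$ and the first $i-1$ columns of $XO_{i-1}$. Given these, the law of the remaining columns is unchanged by right rotations, so the induction continues. Thus $(y,Xv_1,\dots,Xv_s)$ has the law of $(y,Xe_1,\dots,Xe_s)$, and we can apply the original output rule to the latter. ∎

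***Proof of Theorem 1.*** We first analyze Algorithm 1. We then compare the information in the sketch with the information in the full data, under the distribution (7).

*Step 1: Algorithm 1 attains $\mathcal E(c)$.* Fix $X\in\mathcal X_n$, $\theta\in\Theta$, and $h\in\mathbb R^r$ with $h^\top\mathcal I_X(\theta)^{-1}h=1$. Write $\Delta(\theta_0)=h^\top(\widehat\theta(\theta_0)-\theta)$. Condition (A) gives

$$\kappa_0\le(1+C_0\|\theta-\theta_0\|_1)^2\qquad\text{for }\theta_0\in\Theta .$$

Given $W$, the variable $\Delta(\theta_0)$ is a centered Gaussian quadratic form, so its fourth moment is at most $15$ times its squared variance. Since $\|\pi(\theta)-\theta\|_\infty\le\delta\to0$, Theorem 2 yields

$$\mathbb E\,\Delta(\pi(\theta))^2\le\frac1{\mathcal E(c)}+o(1),\qquad\sup_{\theta_0\in\Theta}\mathbb E\,\Delta(\theta_0)^4\le C,\qquad\mathbb E\|\widetilde\theta-\theta\|_1\le C\iota_n^{-1/2}.$$

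The random shift ensures that $\Pr(\pi(\widetilde\theta)\ne\pi(\theta))\le\mathbb E\|\widetilde\theta-\theta\|_1/\delta$. The range of $\pi$ has at most $C\delta^{-r}$ points, so $\mathbb E\,\Delta(\pi(\widetilde\theta))^4\le C\delta^{-r}$. By Cauchy–Schwarz,

$$\mathbb E\,\Delta(\pi(\widetilde\theta))^2\le\mathbb E\,\Delta(\pi(\theta))^2+C\big(\delta^{-r-1}\iota_n^{-1/2}\big)^{1/2}\le\frac1{\mathcal E(c)}+o(1).$$

The bound is uniform in $X$, $\theta$, and $h$, as required.

*Step 2: Information in the sketch.* Let $c<1$, fix $t>0$, and draw $\Omega$ from (7). Set

$$X=\sqrt{t/(np)}\;[x_1,\dots,x_p],$$

where the $x_i$ are independent $\mathcal N(0,\Omega^{-1})$ vectors given $\Omega$. Fix $\theta_2,\dots,\theta_r$, and let only $\theta_1$ vary. By Lemma 5, we may assume that the procedure observes $y$ and $x_1,\dots,x_s$. We also reveal $\beta$. Observing $y$ is then equivalent to observing

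$$y'=\sqrt w\,z_\nu+\varepsilon,\qquad w=\frac t{np}\sum_{i>s}\beta_i^2,\qquad z_\nu=\frac{\sum_{i>s}\beta_ix_i}{(\sum_{i>s}\beta_i^2)^{1/2}},\qquad\varepsilon\sim\mathcal N(0,V(\theta)).$$

The matrix $Y=[x_1,\dots,x_s,z_\nu]$ is as in Lemma 4, and $(\Omega,Y)$ is independent of $(\beta,\varepsilon)$.

Let $\varphi_\Sigma$ denote the $\mathcal N(0,\Sigma)$ density and $\nabla^2$ the Laplacian. Given $(\Omega,\beta,x_1,\dots,x_s)$, the density of $y'$ is $\varphi_{w\Omega^{-1}}*\varphi_{V(\theta)}$. Since $G_1=I$, the heat equation gives

$$\partial_{\theta_1}\big(\varphi_{w\Omega^{-1}}*\varphi_{V(\theta)}\big)=\big(\tfrac12\nabla^2\varphi_{w\Omega^{-1}}\big)*\varphi_{V(\theta)},\qquad\frac{\nabla^2\varphi_{w\Omega^{-1}}}{\varphi_{w\Omega^{-1}}}(\sqrt w\,z_\nu)=\frac{\Psi_\nu}w .$$

The score of the observed data is therefore $\mathbb E[\Psi_\nu/(2w)\mid x_1,\dots,x_s,\beta,y']$. Differentiation through the mixture is justified by $V(\theta)\succeq I/C_0$. Conditioning instead on all of $(Y,\beta,\varepsilon)$ can only increase the second moment. Moreover,

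$$\mathbb E\,w^{-2}=\frac{n^2p^2}{t^2(p-s-2)(p-s-4)}=(1+o(1))\frac{n^2}{t^2}.$$

By Lemma 4, the Fisher information for $\theta_1$ is at most

$$\tfrac14\,\mathbb E\,w^{-2}\cdot\mathbb E\big[\mathbb E[\Psi_\nu\mid Y]^2\big]=(1+o(1))\frac{n\mu\,\mathcal E(c)}{2t^2},$$

uniformly in $\theta_1$.

Give $\theta_1$ a fixed smooth prior on its interval, with finite Fisher information and with density vanishing at the endpoints. The van Trees inequality [GL95] states that the Bayes mean squared error is at least the reciprocal of the sum of the prior information and the average information in the data. Hence every estimator of $\theta_1$ has Bayes risk at least

$$(1-o(1))\,\frac{2t^2}{n\mu\,\mathcal E(c)}.\tag{11}$$

*Step 3: Information in the full data.* Put $A=n\Omega$. By Lemmas 1 and 4, there is a constant $C$, independent of $t$, such that the event

$$\mathcal G=\Big\{C^{-1}I\preceq A\preceq CI,\quad K\preceq\big(1+2\sqrt{n/p}\big)^2\,tA^{-1}\Big\}$$

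fails with exponentially small probability. By (B), on $\mathcal G$ and for large $n$ we have $M\preceq(t+C_1)A^{-1}$ throughout $\Theta$, with $C_1$ independent of $t$. For $G=\sum_ju_jG_j$, this implies

$$u^\top\mathcal I_X(\theta)u\ge\frac{\operatorname{tr}(AGAG)}{2(t+C_1)^2}.\tag{12}$$

By (B), the right side is at least a positive constant times $n\|u\|^2$. Thus $X\in\mathcal X_n$ on $\mathcal G$ for large $n$.

For $\|G\|_F=1$, Lemmas 2 and 4 give $\operatorname{tr}(AGAG)=\omega^2(1-g^2)+\mu g^2+o_P(1)$. By polarization, this holds simultaneously on the unit sphere of the $r$-dimensional span of the $G_j$. Since $\omega,\mu>0$, we conclude that

$$\operatorname{tr}(AGAG)\ge(1-o_P(1))\,n\mu\,\tau(G)^2$$

throughout the span. Put $h=(\tau(G_1),\dots,\tau(G_r))^\top$, so that $h^\top u=\tau(G)$. On $\mathcal G$, inequality (12) gives

$$h^\top\mathcal I_X(\theta)^{-1}h=\sup_{u\ne0}\frac{(h^\top u)^2}{u^\top\mathcal I_X(\theta)u}\le(1+o_P(1))\frac{2(t+C_1)^2}{n\mu},\tag{13}$$

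uniformly in $\theta$. The left side is also bounded on $\mathcal G$ by a deterministic multiple of $1/n$. So (13) holds in expectation on $\mathcal G$, with $o(1)$ in place of $o_P(1)$.

*Step 4: Comparison.* Let $\widehat\theta$ be any procedure with positive efficiency. Since $h_1=1$, we can estimate $\theta_1$ by $h^\top\widehat\theta-\sum_{j\ge2}h_j\theta_j$, clipped to the range of $\theta_1$. By (2) and (13), its Bayes risk is at most

$$(1+o(1))\frac{2(t+C_1)^2}{n\mu\operatorname{eff}(\widehat\theta)}+C\Pr(\mathcal G^c).$$

None of the error terms depends on the procedure. Comparing with (11) gives

$$\limsup_n\ \sup_{\widehat\theta}\operatorname{eff}(\widehat\theta)\le(1+C_1/t)^2\,\mathcal E(c).$$

Letting $t\to\infty$ settles the case $c<1$.

If $c\ge1$, then for each $c'<1$ an $s$-column procedure is eventually also a $\lceil n/c'\rceil$-column procedure. Since $\mathcal E(c')\to0$ as $c'\uparrow1$, the proof is complete. ∎

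Equations (6) and (8) explain why the two bounds meet. The first says that our estimator has the same guarantee for every design. The second says that, under (7), the best weight matrix for the noise variance is a combination of $R^{-2}$ and $R^{-1}$, which is the form used in (4).

## 6 Comparisons

The comparisons in this section are analytic. Table 2 evaluates the limit in Theorem 1. Since $\mathcal E(c)=1-4c+O(c^{3/2})$, a given small loss requires about four times as many columns as the Reed–Mallett–Brennan rule suggests.

*Table 2: Limiting efficiency as a function of sketch size.*

| $s/n$ | 1 | 2 | 4 | 8 | 32 | 200 |
|---|---|---|---|---|---|---|
| Mean parameters, $1-c$ | 0 | 0.500 | 0.750 | 0.875 | 0.969 | 0.995 |
| Variance components, $\mathcal E(c)$ | 0 | 0.188 | 0.466 | 0.681 | 0.901 | 0.982 |

Both results below use a matrix $X$ with independent $\mathcal N(0,1/p)$ entries. Let $X_1$ denote its first $s$ columns, and put $w=\sum_{i>s}\beta_i^2/p$. Given $(X_1,w)$, we have

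$$X\beta\sim\mathcal N(0,\ X_1X_1^\top+wI).\tag{14}$$

### 6.1 The plug-in likelihood

The sketched EM algorithm seeks stationary points of the likelihood in which $K$ is replaced by $K'=X\Pi^\top\Pi X^\top$. The inversion bias discussed in [DLDM21, PWB+21] affects all of these points.

**Proposition 1.** *Let $r=1$, $\sigma^2=1$, $n\le s\le p/2$, and $s=o(n^{3/2})$. Let $\Pi$ be independent of the data with $\Pi\Pi^\top=(p/s)I_s$, as holds for the SRHT. With probability tending to one, every stationary point $x>0$ of the plug-in likelihood for $\sigma^2$ satisfies $|x-1|\ge n/(Cs)$. This is of larger order than the Cramér–Rao standard error, which is $O_P(n^{-1/2})$.*

*Proof.* After a rotation, $K'=(p/s)X_1X_1^\top$. Its eigenvalues $l_i$ lie in $[0,5]$ with probability tending to one. Stationary points are zeros of

$$f(x)=y^\top(K'+xI)^{-2}y-\operatorname{tr}(K'+xI)^{-1}.$$

By (14) and $w=1-s/p+O_P(p^{-1/2})$,

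$$f(1)=\Big(1-\frac sp\Big)\sum_i\frac{1-l_i}{(1+l_i)^2}+O_P(\sqrt n).$$

On $[0,5]$, we have $\frac{1-l}{(1+l)^2}\ge\frac{1-l}4+\frac{(1-l)^2}{18}$. The sum $\sum_i(1-l_i)$ is centered and has variance at most $2$. The sum $\sum_i(1-l_i)^2$ is at least $\sum_{i\ne j}(K'_{ij})^2$, which has mean $n(n-1)/s$ and variance $O(1)$. Since $n^2/s\gg\sqrt n$, we get $f(1)\ge n^2/(40s)$ with probability tending to one.

For $x\ge1/2$, we have $|f'(x)|\le16\|y\|^2+4n$, which is at most $Cn$ with probability tending to one. This proves the bound on $|x-1|$. The standard error claim follows from $\|K\|_2=O_P(1)$. ∎

In particular, the proposition applies to the sketch size $s_\epsilon$ of [TRZM18] when $\epsilon$ is fixed and $p\ge2s_\epsilon$ is polynomial in $n$.

### 6.2 An unknown prior scale

In heritability estimation, the scale of the kernel is itself a parameter. A sketch with $O(n)$ columns then no longer suffices.

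**Proposition 2.** *Let $y=\sqrt\vartheta\,X\beta+\sqrt{1-\vartheta}\,e$, where $\beta,e$ are standard Gaussian and $\vartheta\in[1/4,3/4]$. For $s\le p$, every $s$-column procedure satisfies*

$$\sup_\vartheta\ \mathbb E(\widehat\vartheta-\vartheta)^2\ge\frac1C\min\Big\{1,\ \frac{p^2}{n^2s+np}\Big\},$$

*where the expectation includes $X$.*

*Proof.* Apply Lemma 5 and reveal $w$. By (14), the response is conditionally Gaussian with covariance at least $I/4$. The derivative of this covariance in $\vartheta$ is $X_1X_1^\top+(w-1)I$. The Fisher information is thus at most

$$8\,\mathbb E\|X_1X_1^\top+(w-1)I\|_F^2=\frac{8\,[sn(n+1)+2n(p-s)]}{p^2}.$$

The van Trees inequality completes the proof. ∎

For $n\le p\ll n^2$, the full data allow mean squared error $O(p/n^2)$ [Dic14]. By Proposition 2, matching this rate requires $s$ to be of order $p$.

## 7 Conclusions

We determined how much information about the variance components of a regularized LMM survives in the worst case when the covariates are replaced by a sketch. A weighted AVC with one extra trace term attains the limit, and no choice of sketch or estimator improves on it. The result is asymptotic and treats a fixed number of variance parameters. It does not restrict algorithms that also multiply by $X^\top$. The exact constant for bounded $p/n$, and for kernels of small effective dimension, remains open.
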